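# Near-Tight Approximability of Inverse Multiobjective Optimization with Linearly Parameterized Objectives: Hardness, Connections, and Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse multiobjective optimization (IMOP) seeks convex objectives that make observed decisions nearly Pareto optimal. We determine, up to logarithmic factors, how many objectives a polynomial-time learner needs in order to come within $\varepsilon$ of the best model with $p$ objectives. We assume a known convex feasible set and objectives that are linear in bounded parameters, with Lipschitz features. The loss is the amount by which all objectives can be improved simultaneously.

For strongly convex objectives with unknown linear terms, $8p/\varepsilon$ objectives can be found in time polynomial in all dimensions and in $1/\varepsilon$. For general features, $O(p/\varepsilon)$ objectives can be found in polynomial time for each fixed accuracy, with an additional factor $1+\eta$ on the optimal loss. Conversely, succeeding with $p/(\varepsilon\log^{15}(1/\varepsilon))$ objectives is NP-hard for every small fixed $\varepsilon$. Without strong convexity, on bounded feasible sets, the threshold is $p/\varepsilon^2$. If only $p$ strongly convex objectives are allowed, the exponent of the running time is $p/\varepsilon$ up to logarithms, for fixed $\eta$ and assuming the exponential time hypothesis for the lower bound.

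## 1. Introduction

People who share the same criteria often act differently because they weigh those criteria differently. An observer sees their decisions, but sees neither the criteria nor the weights. Dong & Zeng (2020a) cast the observer's task as an unsupervised learning problem, IMOP: fit a multiobjective program whose Pareto optimal set passes close to the decisions.

They showed that their formulation contains K-means clustering and is therefore NP-hard. Their algorithms discretize the weights, call an oracle for a mixed-integer problem, and reach a local optimum. The discretization grows exponentially with the number $p$ of objectives, which they identify as a curse of dimensionality.

For K-means, a few extra centers remove the computational obstacle. For fixed $\varepsilon$, one can find $O(K\log(1/\varepsilon))$ centers in polynomial time whose cost is within a factor $1+\varepsilon$ of that of the best $K$ centers (Hsu & Telgarsky, 2016). This leads to the question

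*how many objectives does an efficient learner need to match an expert who uses $p$?*

For linearly parameterized, strongly convex objectives on a known feasible set, the answer is about $p/\varepsilon$. The dependence on $p$ is linear, and the dimensions of the decisions and parameters do not enter. The dependence on $\varepsilon$, however, is exponentially worse than for K-means, and it is unavoidable unless P = NP.

*Table 1.* Complexity of reaching loss $2\,\mathrm{OPT}_p+O(\varepsilon)$ in the model of Section 2. The last two rows are for fixed $\varepsilon$. ETH is the exponential time hypothesis.

| | Strongly convex | Convex, bounded feasible set |
|---|---|---|
| Time with $p$ objectives | $2^{\tilde O(p/\varepsilon)}$, near-optimal under ETH | $2^{\tilde O(p/\varepsilon^2)}$ |
| NP-hard with this many objectives | $p/(\varepsilon\log^{15}(1/\varepsilon))$ | $p/(\varepsilon^2\log^{15}(1/\varepsilon))$ |
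| Polynomial with this many objectives | $O(p/\varepsilon)$ | $O(p/\varepsilon^2)$ |

**Related works** The batch and distributionally robust methods for IMOP work with a finite sample of weights (Dong & Zeng, 2018; 2020a; 2020b). Gebken & Peitz (2019) obtain a linear problem when the weights are observed. For one objective, the suboptimality loss is convex (Mohajerin Esfahani et al., 2018) and can be minimized by online learning (Bärmann et al., 2017). We know of no earlier polynomial-time global guarantee for hidden weights and growing $p$, and of no hardness result for IMOP that allows the learner extra objectives.

Our algorithms adapt known tools. The first is the Frank–Wolfe method over a nuclear norm ball (Hazan, 2008; Jaggi & Sulovský, 2010), applied to a loss of the kind used in exponential family PCA (Collins et al., 2001). The second combines greedy selection, as in Hsu & Telgarsky (2016), with the sampling lemma of Inaba et al. (1994). The third guesses cluster labels, as in Bădoiu et al. (2002).

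The closest lower bounds concern matrix completion. Following Hardt et al. (2014), Chawin & Haviv (2025) prove hardness even when the rank may grow by a factor nearly quadratic in the inverse error. Their error bound must hold on every observed entry. Here the loss is an average, and all observations must come from a single decision problem. Our reduction starts from a theorem of Chan (2016). Its analysis uses outlier removal in the spirit of Dunagan & Vempala (2004), and projections of random vectors as in Cohen & Peng (2015).

**Our contributions** The main result is the hardness threshold in Theorem 3.1, together with the algorithms that match it (Theorems 5.1 and 5.2). Theorem 3.2 and Corollary 5.4 give the threshold without strong convexity. Theorems 3.3 and 5.3 determine the time needed when no extra objective is allowed. The algorithms rest on two connections, with clustering and with low-rank approximation, that avoid discretizing the weights. Proofs are in the supplementary material.

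## 2. Problem Setting

### 2.1. Multiobjective Decision Making Problem

Candidate objectives have the form
$$f(x,\theta)=f_0(x)+\langle\theta,\phi(x)\rangle,\qquad x\in X\subseteq\mathbb R^n,\quad \theta\in\Theta\subseteq\mathbb R^d .$$
The learner knows $X,\Theta,f_0$ and $\phi$. Vector norms are Euclidean.

**Assumption 2.1.** **(i)** $X$ and $\Theta$ are closed and convex, $0\in\Theta$, and $\Theta$ lies in the unit ball. **(ii)** $f_0$ is continuous and $\phi$ is 1-Lipschitz. **(iii)** $f(\cdot,\theta)$ is 1-strongly convex on $X$ for each $\theta\in\Theta$.

The constants only fix the units. If the radius, Lipschitz constant and convexity modulus are $R,G,\mu$, rescaling gives the same results with the gap defined below measured in units of $G^2R^2/\mu$. Examples include quadratic objectives with unknown linear terms and, for bounded $X$, with unknown Hessians.

A *model* is a finite set $V\subset\Theta$. It specifies the problem
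$$\min_{x\in X}\ \{f(x,\theta):\theta\in V\},\tag{DMP}$$
which has $|V|$ objectives. Weighted sums of these objectives correspond to points of $\operatorname{conv}V$. With $x(\theta)=\arg\min_X f(\cdot,\theta)$, the Pareto optimal set is
$$X_P(V)=\{x(\theta):\theta\in\operatorname{conv}V\}.$$
If $\phi$ is affine, (iii) holds for every $\theta\in\mathbb R^d$, and we also allow models $V\subset\mathbb R^d$.

### 2.2. Inverse Multiobjective Optimization

Given decisions $y_1,\dots,y_N\in X$, put
$$\ell_j(\theta)=f(y_j,\theta)-\min_{x\in X}f(x,\theta),$$
$$L(V)=\frac1N\sum_j\min_{\theta\in\operatorname{conv}V}\ell_j(\theta),\qquad M(V)=\frac1N\sum_j\operatorname{dist}(y_j,X_P(V))^2 .$$
We call the $j$-th term of $L$ the *gap* of $y_j$. By the minimax theorem it equals $\sup_{x\in X}\min_{\theta\in V}[f(y_j,\theta)-f(x,\theta)]$, the largest simultaneous improvement of all objectives. The function $M$ is the empirical version of the loss of Dong & Zeng (2020a), before discretization. Let $\mathrm{OPT}_p$ and $M_p^*$ be the minima of $L$ and $M$ over $V\subset\Theta$ with $|V|\le p$.

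**Proposition 2.1.** Under Assumption 2.1, $M(V)\le 2L(V)$. Moreover:

1. If $X=\mathbb R^n$ and each $f(\cdot,\theta)$, $\theta\in\Theta$, has a $\kappa$-Lipschitz gradient, then $\mathrm{OPT}_p\le\kappa M_p^*/2$.
2. If each such function has a subgradient of norm at most $\Gamma$ at each $y_j$, then $\mathrm{OPT}_p\le\Gamma\sqrt{M_p^*}$.

Thus $L(V)\le \mathrm{OPT}_p+\varepsilon$ gives $M(V)\le\kappa M_p^*+2\varepsilon$ in the first case, and $M(V)\le2\Gamma\sqrt{M_p^*}+2\varepsilon$ in the second. Our lower bounds for strongly convex objectives hold for $M$ itself.

**Remark 2.1.** Upper bounds on running time count arithmetic operations and calls to exact solvers for four subproblems:

- computing $x(\theta)$;
- minimizing the convex function $\ell_j$ over the convex hull of given points;
- projection or linear optimization over $\Theta$;
- computing a leading singular pair of a matrix.

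For the instances in our lower bounds, these are convex programs and eigenvalue problems of polynomial size.

## 3. Hardness of Approximation

A *projection instance* is one that satisfies Assumption 2.1 with
$$f(x,\theta)=\tfrac12|x|^2-\langle \iota(\theta),x\rangle,$$
where $\iota$ is affine and $X$ is a polyhedral cone, described by linear constraints with auxiliary variables. Up to a constant, each objective is half the squared distance to an ideal point $\iota(\theta)$, and $x(\theta)$ is the projection of that point onto $X$.

### 3.1. Learners with Extra Objectives

**Theorem 3.1.** For every sufficiently small fixed $\varepsilon>0$, given an integer $p$ and a projection instance in which $\Theta$ is the unit ball, it is NP-hard to distinguish the following cases.

- **Yes:** $\mathrm{OPT}_p\le\varepsilon^4$.
- **No:** every $V\subset\mathbb R^d$ with $|V|\le \dfrac{p}{\varepsilon\log^{15}(1/\varepsilon)}$ has $M(V)>2\varepsilon$, and hence $L(V)>\varepsilon$.

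The No case allows parameters of any norm. The main difficulty is that the learner can blend many candidate objectives into one, which defeats a direct encoding of a combinatorial problem. We prevent this by making each decision tolerate only a random subset of the relevant coordinates. A low-dimensional subspace can adapt to these subsets only by concentrating on a short list of coordinates, and that list can be decoded.

**Theorem 3.2.** Replace Assumption 2.1(iii) by the requirement that all $f(\cdot,\theta)$ are linear and $\operatorname{diam}X\le1$. For every sufficiently small fixed $\varepsilon>0$, it is NP-hard to distinguish $\mathrm{OPT}_p\le\varepsilon^4$ from the case where every $V\subset\mathbb R^d$ with
$$|V|\le \frac{p}{\varepsilon^2\log^{15}(1/\varepsilon)}$$
has $L(V)>\varepsilon$. Here $\Theta$ is the unit ball, and $X$ is given by linear constraints and one convex quadratic constraint.

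### 3.2. Learners with $p$ Objectives

**Theorem 3.3.** Assume ETH and fix $\beta>0$. There are a constant $c$ and a family of projection instances with $1/\varepsilon=\Theta(p^\beta)$ for which no deterministic algorithm with running time
$$2^{(p/\varepsilon)/\log^c(p/\varepsilon)}\cdot\operatorname{poly}(\text{input size})$$
distinguishes $\mathrm{OPT}_p=0$ from $M_p^*>2\varepsilon$.

Since $\beta$ is arbitrary, neither factor in the exponent $p/\varepsilon$ can be replaced by a smaller power, even at the cost of a larger power of the other.

## 4. Connections between IMOP, Clustering, and Low-Rank Approximation

### 4.1. Connection with Clustering

Dong & Zeng (2020a) form one cluster per sampled weight. The next lemma shows that one cluster per true objective suffices to guide an update, even when each decision mixes all the objectives. Write $g_j(\theta)=\phi(y_j)-\phi(x(\theta))$.

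**Lemma 4.1.** Suppose Assumption 2.1 holds. Let $y_j$ have gaps $\lambda_j$ and $\lambda_j^*$ under models $V$ and $V^*$. Let $\hat\theta_j$ minimize $\ell_j$ over $\operatorname{conv}V$, and put $g_j=g_j(\hat\theta_j)$. If $\theta^*$ minimizes $\langle g_j,\cdot\rangle$ over $V^*$, then
$$\langle g_j,\theta-\theta^*\rangle\ge\lambda_j-\lambda_j^*\qquad\text{for every }\theta\in\operatorname{conv}V .$$

### 4.2. Connection with Low-Rank Approximation

The Pareto optimal set is curved, but the parameters that generate it lie in a low-dimensional linear space. For $Z=[z_1,\dots,z_N]\in\mathbb R^{d\times N}$, put $F(Z)=\frac1N\sum_j\ell_j(z_j)$.

**Lemma 4.2.** Suppose Assumption 2.1 holds and $\phi$ is affine. Some $Z$ of nuclear norm at most $\sqrt{pN}$ has $F(Z)=\mathrm{OPT}_p$. Conversely, any $Z$ of rank $r$ yields a model $V\subset\mathbb R^d$ with $|V|\le r+1$ and $L(V)\le F(Z)$.

## 5. Algorithms for Solving IMOP

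Throughout this section, $0<\varepsilon\le\eta\le1$.

### 5.1. A Fully Polynomial Algorithm for Unknown Linear Terms

**Algorithm 1** (low-rank approximation)

1. Set $Z=0$ and $r=\lceil8p/\varepsilon\rceil-2$.
2. For $t=0,\dots,r-1$, find a leading singular pair $(u,v)$ of $[g_1(z_1),\dots,g_N(z_N)]$. With $\gamma=2/(t+2)$, set $Z\leftarrow(1-\gamma)Z-\gamma\sqrt{pN}\,uv^T$.
3. Return the vertices of a simplex in the column space of $Z$ that contains all columns.

**Theorem 5.1.** Under Assumption 2.1 with affine $\phi$, Algorithm 1 runs in time $\operatorname{poly}(N,n,d,p,1/\varepsilon)$ and returns $V\subset\mathbb R^d$ with
$$|V|\le8p/\varepsilon,\qquad L(V)\le\mathrm{OPT}_p+\varepsilon .$$

By Theorem 3.1, unless P = NP, no polynomial-time algorithm improves this number of objectives by more than a power of $\log(1/\varepsilon)$.

### 5.2. A Greedy Algorithm for General Features

For nonlinear features, parameters outside $\Theta$ may give nonconvex objectives. The next algorithm stays inside $\Theta$.

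**Algorithm 2** (greedy selection)

1. Set $V=\{0\}$ and $m=\lceil64/(\eta\varepsilon)\rceil$. Repeat steps 2–4 for $\lfloor39p/\varepsilon\rfloor$ rounds.
2. Compute the vectors $g_j$ of Lemma 4.1.
3. For each $(j_1,\dots,j_m)\in[N]^m$, form a candidate by minimizing $\langle g_{j_1}+\dots+g_{j_m},\theta\rangle$ over $\Theta$.
4. Add to $V$ the candidate that decreases $L$ the most.

**Theorem 5.2.** Under Assumption 2.1, Algorithm 2 runs in time $N^{O(1/(\eta\varepsilon))}\operatorname{poly}(n,d,p,1/\varepsilon)$ and returns $V\subset\Theta$ with
$$|V|\le40p/\varepsilon,\qquad L(V)\le(1+\eta)\mathrm{OPT}_p+\varepsilon .$$

### 5.3. An Algorithm without Extra Objectives

**Algorithm 3** (branching)

1. Set $\alpha=\eta/(1+\eta)$ and $r=\lceil2p/(\eta\varepsilon)\rceil$. Draw $j_1,\dots,j_r$ independently and uniformly from $[N]$.
2. For each $(i_1,\dots,i_r)\in[p]^r$, start from $\theta_1=\dots=\theta_p=0$. At step $t$, compute $g_{j_t}$ for the current model and set $\theta_{i_t}\leftarrow\operatorname{Proj}_\Theta(\theta_{i_t}-\alpha g_{j_t})$.
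3. Return the best model encountered.

**Theorem 5.3.** Under Assumption 2.1, Algorithm 3 runs in time $p^{r}\operatorname{poly}(N,n,d,r)$ and returns $V\subset\Theta$ with $|V|\le p$ and
$$\mathbb E\,L(V)\le(1+\eta)\mathrm{OPT}_p+\varepsilon.$$
Trying all sequences $(j_t)$ gives the same bound deterministically, with $(Np)^r$ in place of $p^r$.

**Corollary 5.4.** Replace Assumption 2.1(iii) by convexity of each $f(\cdot,\theta)$ and $\operatorname{diam}X\le1$. Then Theorems 5.1–5.3 hold with additive error $3\varepsilon$, and with $\varepsilon^2$ in place of $\varepsilon$ in all model sizes and running times.

## 6. Conclusion

For a known convex feasible set and linearly parameterized objectives, solving IMOP in polynomial time costs a factor of about $1/\varepsilon$ in the number of objectives under strong convexity, and about $1/\varepsilon^2$ without it. The upper and lower bounds differ by a power of $\log(1/\varepsilon)$. The results concern the empirical loss. They do not assert recovery of the expert's own parameters, and they do not cover unknown constraints.

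# Supplementary Material

For a vector $z$ and a set $A$ of coordinates, $z(A)$ denotes the sum of the entries of $z$ in $A$.

## A. Proofs for Sections 2, 4 and 5

Strong convexity gives $f(x,\theta)\ge f(x(\theta),\theta)+\frac12|x-x(\theta)|^2$ on $X$. Hence
$$|g_j(\theta)|^2\le|y_j-x(\theta)|^2\le2\ell_j(\theta).\tag{1}$$
We also have
$$0\le\ell_j(\theta')-\ell_j(\theta)-\langle g_j(\theta),\theta'-\theta\rangle\le\tfrac12|\theta'-\theta|^2.\tag{2}$$
Indeed, the middle expression equals
$$\max_{x\in X}\big[f(x(\theta),\theta)-f(x,\theta)+\langle\theta'-\theta,\phi(x(\theta))-\phi(x)\rangle\big].$$
The bracket vanishes at $x(\theta)$. At distance $t$ from $x(\theta)$ it is at most $-t^2/2+t|\theta'-\theta|$.

**Proof of Proposition 2.1.** The first claim follows from (1). In case 1, $\ell_j(\theta)\le\frac\kappa2|y_j-x(\theta)|^2$. In case 2, $\ell_j(\theta)\le\Gamma|y_j-x(\theta)|$, and we apply Jensen's inequality. ∎

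**Proof of Lemma 4.1.** Optimality of $\hat\theta_j$ and the upper bound in (2) give $\langle g_j,\theta\rangle\ge\langle g_j,\hat\theta_j\rangle$ on $\operatorname{conv}V$. Let $\theta'\in\operatorname{conv}V^*$ attain $\lambda_j^*$. The lower bound in (2) gives
$$\langle g_j,\theta^*\rangle\le\langle g_j,\theta'\rangle\le\langle g_j,\hat\theta_j\rangle+\lambda_j^*-\lambda_j.$$
Subtracting proves the claim. ∎

**Proof of Lemma 4.2.** Let $z_j$ attain the gap of $y_j$ in an optimal model. Then $Z$ has rank at most $p$ and Frobenius norm at most $\sqrt N$, which bounds its nuclear norm. For the converse, take a sufficiently large simplex in the column space. ∎

**Proof of Theorem 5.1.** Let $e_t=F(Z_t)-\mathrm{OPT}_p$. The matrix $-\sqrt{pN}\,uv^T$ minimizes the linearization of $F$ over the nuclear norm ball of radius $\sqrt{pN}$. This ball contains all iterates and has squared Frobenius diameter $4pN$. By (2) and Lemma 4.2,
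$$e_{t+1}\le(1-\gamma)e_t+2p\gamma^2.$$
Induction gives $e_t\le8p/(t+2)$ for $t\ge1$. Finally, $\operatorname{rank}Z_r\le r$ and $r+1\le8p/\varepsilon$. ∎

**Proof of Theorem 5.2.** Let $\{\theta_1^*,\dots,\theta_p^*\}$ be optimal, and put $\Delta=L(V)-\mathrm{OPT}_p$. Since $L$ never increases, it suffices to bound the number of rounds that start with $\Delta>\eta\,\mathrm{OPT}_p+\varepsilon$. In such a round, $L(V)\le2\Delta/\eta$.

Put $j$ in the cluster $C_i$ for which $i=i(j)$ minimizes $\langle g_j,\theta_i^*\rangle$. Lemma 4.1 gives
$$\frac1N\sum_j\langle g_j,\hat\theta_j-\theta^*_{i(j)}\rangle\ge\Delta .$$
Let $\bar g_i$ be the mean of the $g_j$ over a nonempty cluster $C_i$. By the variance of a sample mean and (1), some $m$-tuple from $C_i$ has a mean $\tilde g_i$ with
$$|\tilde g_i-\bar g_i|^2\le\frac2{m|C_i|}\sum_{j\in C_i}\lambda_j.$$
Its candidate $\tilde\theta_i$ satisfies
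$$\langle\bar g_i,\tilde\theta_i-\theta_i^*\rangle\le\langle\bar g_i-\tilde g_i,\tilde\theta_i-\theta_i^*\rangle\le2|\tilde g_i-\bar g_i|.$$
Averaged with weights $|C_i|/N$, the right side is at most $2\sqrt{2L(V)/m}\le\Delta/2$. Therefore
$$\frac1N\sum_j\langle g_j,\hat\theta_j-\tilde\theta_{i(j)}\rangle\ge\Delta/2 .$$

Fix $\tau\in[0,1]$. By (2), adding $\tilde\theta_i$ lowers the gap of each $j\in C_i$ by at least $\tau\langle g_j,\hat\theta_j-\tilde\theta_i\rangle-2\tau^2$, and it raises no gap. So some candidate lowers $L$ by at least $(\tau\Delta/2-2\tau^2)/p$ when $\tau=\min(1,\Delta/8)$. This is at least $\Delta/(4p)$ if $\Delta>8$, and equals $\Delta^2/(32p)$ otherwise.

Initially, (1) and (2) give $\Delta\le\sqrt{2\,\mathrm{OPT}_p}+\frac12\le\sqrt{2\Delta/\eta}+\frac12$, so $\Delta\le3/\eta$. Hence at most $4p/\eta$ rounds start with $\Delta>8$. Afterwards $1/\Delta$ grows by at least $1/(32p)$ per round until the target is reached. The total number of rounds is at most $37p/\varepsilon$. ∎

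**Proof of Theorem 5.3.** Follow the branch on which $i_t$ minimizes $\langle g_{j_t},\theta_i^*\rangle$. The potential $\sum_i|\theta_i-\theta_i^*|^2$ is initially at most $p$. By Lemma 4.1 and (1), step $t$ lowers it by at least
$$2\alpha(\lambda_{j_t}-\lambda^*_{j_t})-2\alpha^2\lambda_{j_t}.$$
The model $V_t$ before this step is independent of $j_t$. Summing and taking expectations,
$$\frac1r\sum_t\mathbb E\,L(V_t)\le\frac{\mathrm{OPT}_p}{1-\alpha}+\frac{p}{2\alpha(1-\alpha)r}\le(1+\eta)\mathrm{OPT}_p+\varepsilon .$$
Some sequence $(j_t)$ does at least as well as the expectation. ∎

**Proof of Corollary 5.4.** Add $\frac\varepsilon2|x-y_1|^2$ to $f_0$. This changes every gap by at most $\varepsilon/2$ and makes the objectives $\varepsilon$-strongly convex. The unit of loss is now $1/\varepsilon$, so running the algorithms with normalized accuracy $\varepsilon^2$ gives error $\varepsilon$ for the perturbed problem. The total additive error is at most $\varepsilon+\varepsilon/2+(1+\eta)\varepsilon/2\le3\varepsilon$. ∎

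## B. Encoding Faces of a Polytope as Decisions

The following lemma realizes prescribed faces of a polytope as decisions of one decision problem.

**Lemma B.1.** Let $\mathcal P$ be a polytope in the ball of radius 2. Let $a_1,\dots,a_N$ be 1-Lipschitz affine functions that are nonnegative on $\mathcal P$ and satisfy $|a_j(0)|\le1$. Let $s,b$ be positive integers with $b^s\ge N$, and let $0<\rho\le s^{-2}$.

In polynomial time one can construct a polyhedral cone $X$, decisions $y_j\in X$, and a 2-Lipschitz affine map $\iota$ of $\theta=(z,c)$, where $c\in\mathbb R^{sb}$. For $f(x,\theta)=\frac12|x|^2-\langle\iota(\theta),x\rangle$, they have the following properties.

1. For a finite nonempty set $W$ in the ball of radius 2, put
$$V_W=\{(2w,0):w\in W\}\cup\{(0,2e_i):i\in[sb]\}.$$
Under $V_W$, every gap is bounded by an absolute constant. The gap of $y_j$ is zero if some $z\in\mathcal P\cap\operatorname{conv}W$ has $a_j(z)=0$.
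2. For any $\theta=(z,c)$ with $|x(\theta)-y_j|<\rho/40$, some $\bar z\in\mathcal P$ satisfies $|z-\bar z|\le\rho$ and $a_j(\bar z)\le\rho$.

*Proof.* Give each $j$ a distinct word in $[b]^s$, viewed as a set $I_j\subset[s]\times[b]$ of size $s$. Put $c_j=\mathbf 1_{I_j}/s$, $\mathcal C=\operatorname{conv}\{c_j\}$ and
$$d_j(z,c)=a_j(z)+\frac{1-c(I_j)}s .$$
The function $d_j$ is $\sqrt2$-Lipschitz and dominates $a_j$ on $\mathcal P\times\mathcal C$. Also, $d_i(z,c_j)\ge s^{-2}$ for $z\in\mathcal P$ and $i\ne j$.

Define $m_j$ by $\langle m_j,(\theta,1)\rangle=\rho/2-d_j(\theta)$. Then $|m_j|^2\le2+(5/2)^2\le9$. With $e_j\in\mathbb R^N$, set
$$v_j=(m_j,3,e_j),\qquad\tau_j=\frac{\rho}{2|v_j|^2}\ge\frac\rho{40}.$$
All inner products $\langle v_i,v_j\rangle$ are nonnegative. Let $K$ be the cone generated by $\mathcal P\times\mathcal C\times\{1\}$, and let $K^\circ$ be its polar. Define
$$X=K^\circ\times\operatorname{cone}\{v_1,\dots,v_N\},\qquad\iota(\theta)=\big((\theta,1),\tilde\theta\big),\qquad y_j=(0,\tau_jv_j),$$
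where $\tilde\theta=(\theta,1,0,0)$. Write $x(\theta)=(x^1,x^2)$ for the projections onto the two factors.

For property 1, every $\theta\in\operatorname{conv}V_W$ has $\ell_j(\theta)\le\frac12|y_j-\iota(\theta)|^2=O(1)$. Given $z$ as stated, take $\theta=(z,c_j)\in\operatorname{conv}V_W$. Then $(\theta,1)\in K$, so $x^1=0$. Moreover,
$$\langle v_j,\tilde\theta-\tau_jv_j\rangle=0,\qquad\langle v_i,\tilde\theta-\tau_jv_j\rangle\le\rho/2-s^{-2}\le0\quad(i\ne j).$$
These are the optimality conditions for $x^2=\tau_jv_j$. So $x(\theta)=y_j$.

For property 2, write $x^2=\sum_i\beta_iv_i$ with $\beta_i\ge0$. The $\beta_i$ are the last $N$ coordinates of $x^2$, so $\beta_j>\tau_j-\rho/40\ge0$. Complementarity gives
$$\rho/2-d_j(\theta)=\langle v_j,\tilde\theta\rangle=\langle v_j,x^2\rangle\ge0 .$$
By Moreau's decomposition, $\operatorname{dist}((\theta,1),K)=|x^1|<\rho/40$. Choose $t\ge0$ and $\bar\theta=(\bar z,\bar c)\in\mathcal P\times\mathcal C$ with $|(\theta,1)-t(\bar\theta,1)|<\rho/40$. Since $|t-1|<\rho/40$ and $|\bar\theta|\le3$, we get $|\theta-\bar\theta|\le\rho/10$. Hence $a_j(\bar z)\le d_j(\bar\theta)\le\rho/2+\sqrt2\rho/10\le\rho$. ∎

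The points of $V_W$ have norm at most 4. Rescaling $\theta$ by $1/4$ and $x$ by $1/8$ gives a projection instance and divides $L$ and $M$ by 64.

## C. Proofs of Theorems 3.1 and 3.2

### C.1. The Starting Problem

Let $q$ be a large fixed prime and $k=\lceil\log_2q\rceil$. We use the following case of Theorem 1.1 of Chan (2016).

> Let $k\ge3$, and let $C$ be a proper subgroup of $\mathbb F_q^k$ in which every pair of coordinates is uniformly distributed. An instance is a distribution over constraints $(x_{i_1},\dots,x_{i_k})\in C+b$, with one variable from each of $k$ disjoint classes and $b\in\mathbb F_q^k$. For every $\gamma>0$, it is NP-hard to distinguish instances in which some assignment satisfies weight at least $1-\gamma$ from those in which every assignment satisfies weight at most $|C|/q^k+\gamma$.

Take $C=\{(\alpha+\beta i)_{i\in[k]}:\alpha,\beta\in\mathbb F_q\}$ and $\gamma=q^{2-k}$.

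We first make the instance nearly regular. Suppose it has $\nu_0$ variables. Replace a variable that occurs with probability $\pi$ by $\lceil\nu_0\pi\rceil$ clones, and let each constraint use independent uniformly random clones. The optimal value is unchanged, since an assignment to the clones can be rounded by choosing one clone per variable at random. There are now $\nu\le(k+1)\nu_0$ variables, each occurring with probability at most $1/\nu_0$.

Next, round the weights down to multiples of $1/(10\nu^kq^k)$. This removes weight at most $1/10$. We obtain a list of $m\le10\nu^kq^k$ constraints, with repetitions, such that:

- each variable occurs in at most a fraction $2k/\nu$ of the constraints;
- in the Yes case, some assignment satisfies at least half of them;
- in the No case, every assignment satisfies at most a fraction $3q^{2-k}$.

We may assume that $\nu$ is large in terms of $q$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ in this section are absolute.

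### C.2. Patterns and Random Windows

Take $T=\lceil40\ln q\rceil$ disjoint copies of this instance. Each copy contributes two kinds of coordinates to a set $\Omega$.

- There is a *label* coordinate for each pair of a variable and a value.
- There are $k+1$ disjoint alphabets of *tag* coordinates, each of size $\lceil m^{1/(k+1)}\rceil$. Each of the $m$ constraints receives a distinct word with one tag from each alphabet.

For large $\nu$, each copy has at most $\nu$ tags.

A *pattern* consists of the tags of one constraint and the $k$ labels of an assignment that satisfies it. It has $h=2k+1$ elements. Let $\mathcal P\subset\mathbb R^\Omega$ be the convex hull of the uniform probability vectors on patterns.

Choose one constraint from each copy, independently and uniformly. The *window* $U$ consists of their tags and all labels of their variables. Because of the tags, any pattern inside $U$ belongs to one of these $T$ constraints. Form $A\subseteq U$ by deleting each element independently with probability $1/h$.

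List all $N=m^Th^{|U|}$ equally likely outcomes as $(U_j,A_j)$. This number is polynomial in $\nu$. Let $u$ be the least perfect square that is at least $|U|$, and put
$$a_j(z)=\frac{1-z(A_j)}{\sqrt u},\qquad\delta=\frac1{6h},\qquad\rho=\frac{\delta}{h\sqrt u}.$$
Each $a_j$ is 1-Lipschitz and nonnegative on $\mathcal P$. Also, $u=\Theta(q\log^2q)$ and $\rho^{-2}=\Theta(q\log^6q)$.

**Lemma C.1.** In the Yes case there is a set $W$ of at most $2T\nu$ standard basis vectors such that, for all but a fraction $q^{-5}$ of the indices $j$, some $z\in\mathcal P\cap\operatorname{conv}W$ has $a_j(z)=0$.

*Proof.* Take all tags and, in each copy, the labels of the good assignment. Each chosen constraint is satisfied with probability at least $1/2$. Its pattern then survives the deletions with probability $(1-1/h)^h\ge1/4$. The copies are independent, so the failure probability is at most $(7/8)^T\le q^{-5}$. ∎

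### C.3. Rounding a Subspace

Say that a linear subspace $E\subseteq\mathbb R^\Omega$ *serves* $j$ if some $z\in\mathcal P$ has $\operatorname{dist}(z,E)\le\rho$ and $a_j(z)\le\rho$.

**Lemma C.2.** For every subspace $E$ of dimension $r$, there is $S\subseteq\Omega$ with $|S|=O(r\log^6q)$ that has the following property. For at least $7/8$ of the indices $j$, if $E$ serves $j$, then $A_j\cap S$ contains a pattern.

*Proof.* **Choice of $S$.** Let the columns of $B$ be an orthonormal basis of $E$, and let $b_\omega^T$ be the rows of $B$. Let $B_S$ be $B$ with the rows in $S$ set to zero. Put
$$H=B_S^TB_S+\rho^2I,\qquad\lambda=\frac{2\delta^2}{h^2\ln(16u)}.$$
Start from $S=\emptyset$. While some $\omega\notin S$ has $b_\omega^TH^{-1}b_\omega>\lambda$, add it to $S$ and update $H$.

Each step multiplies $\det H$ by $1-b_\omega^TH^{-1}b_\omega\le e^{-\lambda}$. The determinant starts at $(1+\rho^2)^r$ and stays at least $\rho^{2r}$. Hence
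$$|S|\le r\lambda^{-1}\ln(1+\rho^{-2})=O(r\log^6q).$$
At termination, $\Pi=B_SH^{-1}B_S^T$ satisfies $0\preceq\Pi\preceq I$ and $\Pi_{\omega\omega}\le\lambda$ for all $\omega$. By the singular value decomposition of $B_S$,
$$\|(I-\Pi)B_S\|=\rho^2\|B_SH^{-1}\|\le\rho/2.\tag{3}$$

**A random test vector.** Fix a window $U$. Let $\sigma$ equal $1$ on $A\setminus S$, equal $1-h$ on $U\setminus(A\cup S)$, and vanish elsewhere. Its entries are independent, have mean zero, and lie in intervals of length $h$. Also, $|\sigma|\le h\sqrt u$.

Put $s_\omega=\sum_{\omega'\in U}\Pi_{\omega\omega'}^2$. Since $\Pi^2\preceq\Pi$, we have $s_\omega\le\lambda$ and $\sum_{\omega\in\Omega}s_\omega\le\lambda u$. Let $a=2\delta^2/h^2$. The function $e^{-a/s}/s$ increases on $(0,a]$, and $\lambda\le a$. Hoeffding's inequality therefore gives
$$\Pr\big(\|\Pi\sigma\|_\infty>\delta\big)\le\sum_{\omega:\,s_\omega>0}2e^{-a/s_\omega}\le\frac{2e^{-a/\lambda}}{\lambda}\sum_\omega s_\omega\le\frac18 .$$
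This bound does not depend on $|\Omega|$.

**Finding a pattern.** Suppose that $\|\Pi\sigma\|_\infty\le\delta$ and that $z\in\mathcal P$ shows that $E$ serves this outcome. Project $z$ onto $E$ to write $z=B\xi+e$ with $|\xi|\le1$ and $|e|\le\rho$. The vector $(I-\Pi)\sigma$ vanishes on $S$. Using (3) and $\|z\|_1=1$,
$$\langle\sigma,z\rangle=\langle\Pi\sigma,z\rangle+\langle\sigma,(I-\Pi)B_S\xi\rangle+\langle(I-\Pi)\sigma,e\rangle\le\delta+\tfrac32h\sqrt u\,\rho\le3\delta .$$
The condition $a_j(z)\le\rho$ says that $z(\Omega\setminus A)\le\delta/h$. Hence
$$z(A\setminus S)\le\langle\sigma,z\rangle+(h-1)\,z(\Omega\setminus A)\le4\delta .$$
So $z$ has mass at most $5\delta<1/h$ outside $A\cap S$. A pattern that is not contained in $A\cap S$ has mass at least $1/h$ outside it. Since $z$ is a convex combination of patterns, one of them lies in $A\cap S$. ∎

**Lemma C.3.** There is an absolute constant $c_0>0$ such that, in the No case, every subspace of dimension at most $c_0\nu q/\log^7q$ serves at most half of the indices.

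*Proof.* For small $c_0$, Lemma C.2 gives $|S|\le\nu q/(128k)$. Call a variable *overloaded* if more than $q/8$ of its labels lie in $S$. Across all copies there are at most $\nu/(16k)$ overloaded variables. A random window involves one with probability at most $\frac{\nu}{16k}\cdot\frac{2k}\nu=\frac18$.

Fix a copy. Let $\pi$ be the fraction of its constraints that have no overloaded variable and have a pattern inside $S$. Give each variable a uniformly random value among its labels in $S$, or an arbitrary value if there are none. This satisfies an expected fraction at least $\pi(8/q)^k$. Therefore $\pi\le3q^2/8^k\le3/q$.

Thus $U\cap S$ contains a pattern with probability at most $1/8+3T/q\le1/4$. By Lemma C.2, the subspace serves at most a fraction $1/4+1/8$ of the indices. ∎

### C.4. Proof of Theorem 3.1

Given a small $\varepsilon$, Bertrand's postulate provides a prime $q$ with $\varepsilon\le10^{-6}\rho^2$ and $\varepsilon=\Theta(\rho^2)$. Apply Lemma B.1 with $s=kT+1$ and $b=\lceil N^{1/s}\rceil$, and rescale. For large $q$ we have $\rho\le s^{-2}$, and for large $\nu$ we have $sb\le\nu$. Set $p=(2T+1)\nu$.

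In the Yes case, Lemma C.1 and property 1 of Lemma B.1 give $\mathrm{OPT}_p=O(q^{-5})\le\varepsilon^4$.

In the No case, suppose
$$|V|\le\frac p{\varepsilon\log^{15}(1/\varepsilon)}=O\!\left(\frac{\nu q}{\log^8q}\right).$$
For large $q$, Lemma C.3 applies to the span $E$ of the $z$-parts of $V$. If $E$ does not serve $j$, property 2 of Lemma B.1 shows that $y_j$ is at distance at least $\rho/40$ from $X_P(V)$ before rescaling. Hence
$$M(V)\ge\frac1{64}\cdot\frac12\left(\frac\rho{40}\right)^2>2\varepsilon .\qquad∎$$

### C.5. Proof of Theorem 3.2

Use the same $\mathcal P$ and $a_j$, with parameter $z\in\mathbb R^\Omega$. Define
$$X=\{(\xi,\xi_0):|\xi|\le1,\ \xi_0\le1,\ \xi_0+\langle\xi,z'\rangle\ge0\text{ for all }z'\in\mathcal P\},$$
$$f((\xi,\xi_0),z)=\xi_0+\langle\xi,z\rangle,\qquad y_j=\frac{(-\mathbf 1_{A_j},1)}{2\sqrt u}\in X .$$
The last condition in $X$ amounts to one linear constraint per pattern, and $\operatorname{diam}X\le3$. By the minimax theorem,
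$$\min_Xf(\cdot,z)=\min_{|\xi|\le1}\max_{z'\in\mathcal P}\langle\xi,z-z'\rangle=-\operatorname{dist}(z,\mathcal P).$$
If $\bar z$ is the projection of $z$ onto $\mathcal P$, it follows that
$$\ell_j(z)=\tfrac12a_j(z)+|z-\bar z|\ge\tfrac12a_j(\bar z)+\tfrac12|z-\bar z|.$$
So a gap of at most $\rho/2$ implies that $\operatorname{span}V$ serves $j$.

Shrink $X$ and the decisions by a factor of 3. Put $p=2T\nu$, and choose $q$ with $\varepsilon<\rho/12$ and $\varepsilon=\Theta(\rho)$. In the Yes case, Lemma C.1 gives $\mathrm{OPT}_p=O(q^{-5})\le\varepsilon^4$. In the No case, the allowed size of $V$ is again $O(\nu q/\log^8q)$, so Lemma C.3 gives $L(V)\ge\rho/12>\varepsilon$. ∎

## D. Proof of Theorem 3.3

We use a standard consequence of ETH, the sparsification lemma (Impagliazzo et al., 2001), and the quasilinear PCP theorem with degree reduction (Dinur, 2007).

> There are constants $D,\eta_0,c_1>0$ with the following property. Consider 3-CNF formulas on $\nu$ variables, each occurring in between 1 and $D$ clauses. No deterministic algorithm distinguishes, in time $2^{\nu/\log^{c_1}\nu}$, satisfiable formulas from those in which every assignment violates at least a fraction $\eta_0$ of the clauses.

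**Construction.** Choose a perfect square $q=\Theta(\nu^{\beta/(1+\beta)})$. Color the variables with $2D+1$ colors so that variables sharing a clause have different colors. Split the color classes into $P=\nu/q+O(1)$ groups of size at most $q$. Write $g(v)$ for the group of variable $v$, and define
$$\mathcal P=\Big\{(z_0,\alpha,\zeta):z_0=1,\ \alpha\ge0,\ \sum_{g\in[P]}\alpha_g=1,\ 0\le\sqrt q\,\zeta_v\le\alpha_{g(v)}\text{ for all }v\Big\}.$$
Its points have norm at most $\sqrt3$. The *value* of the literal $v$ is $\sqrt q\,\zeta_v$, and the value of its negation is $\alpha_{g(v)}-\sqrt q\,\zeta_v$. Take the following linear functions as the $a_j$:

- for each clause, $(z_0-\text{the sum of the values of its literals})/(3\sqrt q)$;
- for each group $g$, $q$ copies of $(z_0-\alpha_g)/(3\sqrt q)$.

There are $N=\Theta(\nu)$ of them. They are 1-Lipschitz. They are nonnegative on $\mathcal P$ because the variables of a clause lie in different groups.

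Apply Lemma B.1 with $\rho=1/(120\sqrt q)$, $s=\lceil\beta\rceil+2$ and $b=\lceil N^{1/s}\rceil$, so that $sb=o(P)$. Set $p=P+sb$. Before rescaling, let $\Theta$ be the convex hull of $0$, the set $2\mathcal P\times\{0\}$, and the points $(0,2e_i)$.

**Satisfiable formulas.** For each group $g$, take the point of $\mathcal P$ with $\alpha=e_g$ whose entries $\sqrt q\,\zeta_v$ record a satisfying assignment on $g$. Every $a_j$ vanishes at one of these $P$ points. By Lemma B.1, $\mathrm{OPT}_p=0$.

**Decoding a good model.** Suppose $V\subset\Theta$, $|V|\le p$, and $M(V)\le\gamma(\rho/40)^2$ before rescaling. Write the $z$-parts of $V$ as $t_iw_i$ with $t_i\ge0$ and $w_i\in\mathcal P$.

Call $j$ *good* if $\operatorname{dist}(y_j,X_P(V))<\rho/40$. At most $\gamma N$ indices are not good. For a good $j$, Lemma B.1 gives a nonnegative combination $z=\sum_i\beta_iw_i$ with $\sum_i\beta_i=z_0\ge1/2$ and $a_j(z)\le2\rho$. By linearity, some $w_i$ satisfies
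$$3\sqrt q\,a_j(w_i)\le12\sqrt q\,\rho=0.1.\tag{4}$$

Consequently, all but $O(\gamma P)$ groups $g$ have a point $w_i$ with $\alpha_g\ge0.9$. Designate one such point for each of these groups. Different groups receive different points, so only $O(\gamma P)+o(P)$ points are undesignated.

Call a group $g$ *spoiled* if it has no designated point, or if some undesignated point has $\alpha_g\ge0.3$. There are $O(\gamma P)+o(P)$ spoiled groups. Set $v$ to true exactly when $g(v)$ has a designated point and $\sqrt q\,\zeta_v>1/2$ there.

Consider a good clause that meets no spoiled group. By (4), the values of its literals sum to at least $0.9$ at some $w_i$. This point has $\alpha_g\ge0.3$ for one of the clause's groups $g$, so it is the designated point of $g$. The other literals then contribute at most $0.1$. The literal in $g$ therefore has value at least $0.8$, and our assignment satisfies it.

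The assignment thus violates at most a fraction $O(\gamma)+o(1)$ of the clauses. For a small constant $\gamma$ and large $\nu$, this is less than $\eta_0$. So, after rescaling, formulas of the second kind have $M_p^*>2\varepsilon$, where
$$\varepsilon=\frac{\gamma}{128}\left(\frac{\rho}{40}\right)^2=\Theta(1/q).$$
Finally, $1/\varepsilon=\Theta(p^\beta)$ and $p/\varepsilon=\Theta(\nu)$. Taking $c>c_1$ proves the theorem. ∎
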